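\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gap}{{\footnotesize GAP-BS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}
\begin{frontmatter}

\title{Generalized Assignment with Bounded-Precision Values: Deterministic Truthful Mechanisms without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the generalized assignment problem with public values, sizes and capacities, where each bin is an agent that may hide compatible items and payments are forbidden. The known logarithmic approximations are randomized and truthful only in expectation. We show that randomization can be avoided when the values have bounded precision. If every value has at most $\beta$ significant binary digits, there is a deterministic $O(\beta^2\log m)$-approximation for $m$ items under which no bin gains by hiding. It runs in time polynomial in the input length and $2^\beta$. Sizes, capacities and the magnitudes of the values are unrestricted. For values that are powers of two we obtain ratio $16$. Without a bound on the running time, the $O(\beta^2\log m)$ guarantee extends to arbitrary downward-closed constraints on each agent, and to weighted matching with agents that own many edges.
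\end{abstract}

\end{frontmatter}

\section{Introduction}

A mechanism that cannot charge payments must create incentives through the allocation alone. Procaccia and Tennenholtz \cite{PT} proposed to measure the cost of this restriction by an approximation ratio. Dughmi and Ghosh \cite{DG} brought this approach to assignment problems in which values are public and compatibilities are private. When every agent receives one item, a greedy algorithm is deterministic, truthful and $2$-approximate.

Agents that receive many items are harder to handle. By giving up one item, such an agent can divert a competitor and obtain other items. The standard remedy is to round the values and then withdraw each assigned item with a suitable probability, so that its expected value equals the rounded value \cite{FB,CKKM}. The withdrawal is essential. Two bundles of equal rounded value usually differ in true value, and an agent can steer the outcome towards the better one. The resulting mechanisms are therefore truthful only in expectation, and rely on risk-neutral agents.

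We show that this lottery can be replaced by exact arithmetic. Every large set of numbers of bounded precision contains many disjoint subsets with the same sum. A mechanism can thus promise an agent an exact value first, and decide later which items deliver it.

\subsection{Model}

We use the model \gap\ of Fadaei and Bichler \cite{FB}. There are $n$ bins and $m\ge2$ items. Bin $i$ has capacity $C_i$, and item $j$ has value $v_{ij}\ge0$ and size $w_{ij}\ge0$ in bin $i$. These numbers are public. The set $E_i$ of items compatible with bin $i$ is private. A set $S\subseteq E_i$ is \emph{feasible} for $i$ if $\sum_{j\in S}w_{ij}\le C_i$, and its value is $v_i(S)=\sum_{j\in S}v_{ij}$. An assignment gives the bins disjoint feasible sets, and $\OPT$ is the largest total value of an assignment.

A deterministic mechanism maps reports $E=(E_1,\dots,E_n)$ to an assignment that is feasible for these reports. Let $u_i(E)$ be the value it gives to bin $i$. The mechanism is \emph{truthful} if
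\[
u_i(E_i,E_{-i})\ \ge\ u_i(E_i',E_{-i})\qquad\text{for all } i,\ E \text{ and } E_i'\subseteq E_i .
\]
This is the incentive condition of \cite{FB} with the expectations removed. The mechanism is an \emph{$\alpha$-approximation} if $\ALG=\sum_i u_i(E)$ is always at least $\OPT/\alpha$.

The values have \emph{precision $\beta$} if each has the form $a2^e$ with integers $0\le a<2^\beta$ and $e$. The exponent $e$ is unrestricted. Floating-point numbers of a fixed format have constant precision, and integers up to $V$ have precision $\lfloor\log_2V\rfloor+1$.

\subsection{Discussion About the Assumptions}

Our notion of truthfulness concerns hiding, as do the formal definitions in \cite{FB,CKKM}. It is appropriate when a claimed compatibility can be checked. We make no claim about bins that report incompatible items.

The precision is the only numerical parameter in our ratios. For comparison, Fadaei and Bichler \cite{FB} give a randomized $O(\ln(U/L))$-approximation, where $U$ and $L$ are the extreme value densities, and randomized $4$-approximations for two special cases. Cembrano et al.\ \cite{CKKM} let agents own arbitrary sets of edges. They obtain a logarithmic ratio for generalized assignment, and ratio $6.018$ for $2$-exchange systems, improving on a logarithmic bound for matching \cite{CGL11}. These mechanisms are randomized too. The constant-factor universally truthful mechanism of Chen et al.\ \cite{CGL14} treats the items as agents, so each agent receives one edge.

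Much less is known about deterministic mechanisms. Constant ratios are available for single-edge matching \cite{DG} and for matching with unit weights \cite{CKKM}. The only deterministic guarantees we know that cover all of \gap\ come from combinatorial auctions with verification. There, Fotakis et al.\ \cite{FKV} obtain ratio $\min\{m,d+1\}$ for bundles of at most $d$ items. The known deterministic lower bound is $2$ \cite{DG,FB}.

\subsection{Results and Technique}

We begin with values that are powers of two, and give a deterministic truthful $16$-approximation in polynomial time (Theorem~\ref{thm:two}). In this case a bundle can be trimmed to a prescribed power of two, so it suffices to find a target value that is monotone in the bin's report.

Our main result is a deterministic truthful $O(\beta^2\log m)$-approximation for values of precision $\beta$, in time polynomial in the input length and $2^\beta$ (Theorem~\ref{thm:main}). For constant precision the ratio is $O(\log m)$. For integer values bounded by a polynomial in $m$ it is $O(\log^3m)$. In both cases the time is polynomial.

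The mechanism serves the bins roughly in decreasing order of the value they receive, like the greedy mechanisms of \cite{DG,FKV}. Used alone, this order lets one large bundle block many items that are worth more to later bins. We therefore do not hand over a large bundle at once. The bin receives \emph{reserves}, each consisting of many disjoint blocks of exactly equal value, and is promised one block from each. Later bins may claim reserved items. The blocks are selected at the end. The selection depends on all reports, but it does not change any bin's value, so nobody gains by influencing it.

The same argument gives ratio $O(k^2\beta^2\log m)$ for agents with arbitrary downward-closed constraints whose requests each use at most $k$ items (Theorem~\ref{thm:general}). We claim no running time for this extension.

\section{Generalized Assignment Problem}

We discard all pairs $(i,j)$ with $v_{ij}=0$ or $w_{ij}>C_i$. Powers of two may have negative exponents. All ties are broken by fixed rules.

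\subsection{Values That Are Powers of Two}

Assume that every $v_{ij}$ is a power of two. Let $\theta_{ij}$ be the largest power of two not exceeding $v_{ij}C_i/w_{ij}$, with $\theta_{ij}=\infty$ if $w_{ij}=0$. Then $\theta_{ij}\ge v_{ij}$.

The \emph{greedy run} scans the pairs $(i,j)$ in a public order of non-increasing value. Bin $i$ collects $j$ if $j\in E_i$, the item is still free, and the value $z_i$ collected by $i$ so far is less than $\theta_{ij}$. At that moment $z_i$ is a multiple of $v_{ij}$, and so is $\theta_{ij}$ if it is finite. Hence
\begin{equation}\label{eq:exact}
z_i\le\theta_{ij}\quad\text{immediately after $i$ collects $j$.}
\end{equation}

Fix a bin $i$ and a set $A$ of items. In the \emph{$A$-run}, bin $i$ collects $j$ at the pair $(i,j)$ exactly when $j\in A$ and $j$ is free. The other bins follow the rule above. Let $y_i(A)$ be the value that $i$ collects. It does not depend on $E_i$.

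\begin{algorithm}[ht]
\SetAlgoNoLine
1. Perform the greedy run. Let $f_i$ be the value of the first item collected by $i$, or $0$ if there is none.

2. Let $T_i$ be the largest power of two $\tau$ with $y_i(\{j\in E_i:\theta_{ij}\ge\tau\})\ge\tau$, or $0$ if there is none.

3. If $f_i\ge T_i/2$, give bin $i$ its first item, if any. Otherwise give it the items that raised $z_i$ from $T_i/2$ to $T_i$.
\caption{Powers of Two}\label{alg:two}
\end{algorithm}

The next lemma is a discrete counterpart of the rejected-capacity argument in \cite{FB}.

\begin{lemma}\label{lem:exchange}
If $A\subseteq B$, then $y_i(A)\le y_i(B)$. Moreover, every item of $A$ that $i$ collects in the $B$-run is also collected by $i$ in the $A$-run.
\end{lemma}
\begin{proof}
We show by induction along the scan that every item taken in the $A$-run is taken in the $B$-run, and that $z^B_{i'}\le z^A_{i'}$ for all $i'\ne i$.

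A pair of bin $i$ preserves both statements, since $A\subseteq B$. Consider a pair $(i',j)$ with $i'\ne i$. If $i'$ collects $j$ in the $A$-run, then in the $B$-run it collects $j$ or finds it taken, and both statements persist. If $i'$ collects $j$ only in the $B$-run, then $j$ was free in both runs, so $z^A_{i'}\ge\theta_{i'j}$. Now \eqref{eq:exact} keeps $z^B_{i'}\le z^A_{i'}$.

Thus an item that is free in the $B$-run is free in the $A$-run, which proves the second claim. Also, each item taken in the $A$-run is taken no later in the $B$-run, and hence at no smaller value. So the total value is at least as large in the $B$-run, while the other bins collect no more. The first claim follows.
\end{proof}

Let $Z_i$ be the final value of $z_i$ in the greedy run. Let $\tau_i$ be the largest power of two not exceeding $Z_i$, with $\tau_i=0$ if $Z_i=0$.

\begin{lemma}\label{lem:target}
We have $\tau_i/2\le T_i\le\tau_i$.
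\end{lemma}
\begin{proof}
Write $A_\tau=\{j\in E_i:\theta_{ij}\ge\tau\}$, and let $S_i$ be the set collected by $i$ in the greedy run. If $\tau>Z_i$, bin $i$ never refuses a free item of $A_\tau$. The greedy run is then the $(A_\tau\cup S_i)$-run, so $y_i(A_\tau)\le Z_i<\tau$ by Lemma~\ref{lem:exchange}. This gives $T_i\le\tau_i$.

Now let $Z_i>0$, and let $S\subseteq S_i$ consist of the items whose collection left $z_i>\tau_i/2$. Then $v_i(S)\ge\tau_i/2$, and $S\subseteq A_{\tau_i/2}$ by \eqref{eq:exact}. The greedy run is the $S_i$-run, so Lemma~\ref{lem:exchange} gives $y_i(A_{\tau_i/2})\ge y_i(S)=v_i(S)\ge\tau_i/2$.
\end{proof}

\begin{theorem}\label{thm:two}
If all positive values are powers of two, Algorithm~\ref{alg:two} is a deterministic truthful $16$-approximation for \gap\ and runs in polynomial time.
\end{theorem}
\begin{proof}
If $f_i<T_i/2$, every value collected by $i$ divides $T_i/2$. The values are non-increasing powers of two and $T_i\le Z_i$, so $z_i$ passes exactly through $T_i/2$ and $T_i$. By \eqref{eq:exact}, the items collected in between have $\theta_{ij}\ge T_i$, and hence $w_{ij}\le v_{ij}C_i/T_i$. They therefore fit into the bin.

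So bin $i$ receives exactly $\max\{f_i,T_i/2\}$. By Lemma~\ref{lem:exchange}, $T_i$ is monotone in $E_i$. So is $f_i$, because the run does not depend on $E_i$ until $i$ first collects an item. This proves truthfulness. By Lemma~\ref{lem:target}, one additional run determines $T_i$.

Consider the pairs $(i,j)$ of an optimal assignment. Those whose item is taken at or before the scan of $(i,j)$ have total value at most $\sum_iZ_i\le2\sum_i\tau_i$. For any other pair, $i$ refused a free item. Then $\theta_{ij}\le\tau_i$ and $v_{ij}<2\tau_iw_{ij}/C_i$, so these pairs contribute at most $2\tau_i$ in bin $i$. Hence $\OPT\le4\sum_i\tau_i$, while bin $i$ receives at least $\tau_i/4$.
\end{proof}

For arbitrary values, one can round each $v_{ij}$ down to a power of two $\hat v_{ij}$, run Algorithm~\ref{alg:two}, and keep each assigned item with probability $\hat v_{ij}/v_{ij}$, as in \cite{FB}. This gives a $32$-approximation that is truthful in expectation, a constant factor as asked for there. We next dispense with the lottery.

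\subsection{Deterministic Mechanism for \gap}

Let the values have precision $\beta\ge1$. The \emph{class} of item $j$ for bin $i$ is $t_{ij}=\lfloor\log_2v_{ij}\rfloor$. A value of class $t$ is a multiple of $2^{t+1-\beta}$ and is less than $2^{t+1}$. We use the following parameters, whose constants are not optimized:
\[
h=8\beta,\qquad \ell=\lceil\log_2m\rceil,\qquad P=32h\ell,\qquad \kappa=Ph,\qquad N=2\kappa h .
\]

Fix a bin. A set $A$ of items of one class \emph{supports} the value $s$ if, for some $1\le r\le h$, there is a probability distribution on the $r$-element subsets of $A$ of value exactly $s$ in which each item appears with probability at most $1/\kappa$. The distribution is only a certificate, and the mechanism never samples from it.

A \emph{reserve} of class $t$ and value $s$ consists of $P$ disjoint sets, called \emph{blocks}. They have a common cardinality $r\le h$, contain only items of class $t$, and each has value $s$. If $A$ supports $s$, then a reserve of value $s$ can be built greedily inside $A$. Indeed, a set drawn from the distribution meets any $P-1$ given blocks with probability at most $(P-1)h/\kappa<1$.

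Erd\H{o}s and S\'ark\"ozy \cite{ES} found disjoint subsets with equal sums by means of sunflowers. The next lemma combines their idea with the standard passage to a spread subfamily (see \cite{ALWZ}).

\begin{lemma}\label{lem:sums}
Every set $A$ of $N$ items of class $t$ supports a value $s\ge h2^{t-1}$.
\end{lemma}
\begin{proof}
The $h$-element subsets of $A$ have at most $h2^\beta$ different values. So some family $\mathcal G$ of at least $\binom Nh/(h2^\beta)$ of them has a common value. For $R\subseteq A$ let $\mathcal G_R=\{X\in\mathcal G:R\subseteq X\}$, and choose $R$ to maximize $\kappa^{|R|}|\mathcal G_R|$. Comparison with the empty set gives
\[
|\mathcal G|\le\kappa^{|R|}\binom{N-|R|}{h-|R|}\le\Big(\frac{\kappa h}{N}\Big)^{|R|}\binom Nh=2^{-|R|}\binom Nh .
\]
Thus $2^{|R|}\le h2^\beta\le2^{h/2}$, and $|R|\le h/2$. For $j\notin R$, maximality gives $|\mathcal G_{R\cup\{j\}}|\le|\mathcal G_R|/\kappa$. The uniform distribution on the sets $X\setminus R$ with $X\in\mathcal G_R$ is therefore a certificate, and these sets have at least $h/2$ items.
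\end{proof}

We now describe the mechanism. Its state consists of the items \emph{sold} so far and the reserves created so far. The class of a reserve always refers to the bin that owns it. An item is \emph{frozen} if it is sold, or if it lies in a reserve that contains at least $P/4$ sold items. Item $j$ is \emph{open} to bin $i$ if it is unsold and lies in no reserve of class at least $t_{ij}$.

For each bin $i$, sort all items by class, and within a class by non-decreasing size. This order is public. A \emph{segment} is an interval $Q$ of the order inside one class. Its \emph{cost} is $h\max_{j\in Q}w_{ij}$, which bounds the size of any block in $Q$.

There is a phase for each power of two $\tau$. In phase $\tau$, item $j$ is \emph{large} for $i$ if $v_{ij}\ge\tau/h$, and \emph{small} if $\tau/m\le v_{ij}<\tau/h$. The mechanism considers two kinds of bids on behalf of bin $i$. Each must have value in $[\tau,2\tau)$.
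\begin{itemize}
\item A \emph{direct bid} is a feasible set of large unfrozen items. It has fewer than $2h$ items.
\item A \emph{flexible bid} is a list of disjoint segments $Q_1,\dots,Q_q$ of total cost at most $C_i$, together with values $s_1,\dots,s_q$. For each $g$, the small items of $Q_g\cap E_i$ that are open to $i$ must support $s_g$. The value of the bid is $\sum_gs_g$.
\end{itemize}
A bid in phase $\tau$ requires a pair with $\tau/m\le v_{ij}<2\tau$. So only $O(nm\log m)$ phases need to be executed.

\begin{algorithm}[ht]
\SetAlgoNoLine
1. \ForEach{phase $\tau$ in decreasing order, and within it each unserved bin $i$ in order of index}{
If $i$ has a bid, select one of maximum value and declare $i$ served. For a direct bid, sell its items to $i$. For a flexible bid, create for each $g$ a reserve of value $s_g$, owned by $i$, from the small open items of $Q_g\cap E_i$.
}
2. Select one block of every reserve so that the selected blocks are disjoint and contain no sold item.

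\Return the assignment that gives each bin its sold items or its selected blocks.
\caption{Values of Precision $\beta$}\label{alg:main}
\end{algorithm}

Reserves may overlap and may lose items to direct bids. We first show that Step 2 is nevertheless possible.

\begin{lemma}\label{lem:overlap}
Every item lies in at most $\ell$ reserves. Every reserve has at least $P/2$ blocks without sold items.
\end{lemma}
\begin{proof}
Suppose that an item first enters a reserve in phase $2^p$. That reserve has class at least $p-\ell$. The reserves of one bid are disjoint, and each later reserve containing the item has a strictly higher class than the previous ones. All these classes are below $p$, which proves the first claim.

A new reserve contains no sold item. Once $P/4$ of its items are sold, the others are frozen. So it never has more than $P/4+2h\le P/2$ sold items.
\end{proof}

\begin{lemma}\label{lem:select}
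Step 2 can be carried out deterministically in polynomial time. Each served bin then receives a feasible set whose value is exactly the value of its bid.
\end{lemma}
\begin{proof}
We use a pessimistic estimator \cite{R}. Keep exactly $P/2$ blocks without sold items in each reserve $g$, and let $U_g$ be their union. Each reserve has at least $P\ge\ell$ items, so there are at most $m$ reserves by Lemma~\ref{lem:overlap}. Number them $1,2,\dots$, and put
\[
a_{gg'}=\frac{8}{Ph}\,|U_g\cap U_{g'}|,\qquad\text{so that}\qquad\sum_{g'}a_{gg'}\le\frac8{Ph}\cdot\frac{Ph}2\cdot\ell=4\ell .
\]
After blocks have been selected for reserves $1,\dots,q$, let $c_g$ be the number of selected items in $U_g$, and define
\[
\Phi_q=\sum_{g>q}\Big(1+\frac1h\Big)^{c_g}\prod_{q<g'<g}(1+a_{gg'}).
\]
Initially $\Phi_0\le me^{4\ell}\le2^{7\ell}$.

Suppose that $\Phi_q\le2^{7\ell}$. Since $(1+1/h)^h\ge2$, we get $c_{q+1}\le7h\ell<P/4$. Thus at least $P/4$ of the kept blocks of reserve $q+1$ avoid all selected items. Let $B$ be uniform among them. As $|B|\le h$ and $e^x\le1+2x$ on $[0,1]$, every $g>q+1$ satisfies
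\[
\mathbb E\Big[\Big(1+\frac1h\Big)^{|B\cap U_g|}\Big]\le1+\frac2h\,\mathbb E|B\cap U_g|\le1+a_{g,q+1}.
\]
Hence one of these blocks gives $\Phi_{q+1}\le\Phi_q$, and we find it by trying them all.

The selected blocks of a flexible bid have total value $\sum_gs_g$. Their total size is at most the total cost of the segments, which is at most $C_i$.
\end{proof}

\begin{lemma}\label{lem:truth}
Algorithm~\ref{alg:main} is truthful. Moreover, no coalition can hide items so that all of its members strictly gain.
\end{lemma}
\begin{proof}
Compare the truthful execution with one in which some bins hide items. By Lemma~\ref{lem:select}, the values are determined in Step 1. If this step makes the same moves in both executions, nobody gains.

Otherwise, consider the first turn at which the moves differ, say in phase $\tau$. The states agree before this turn, so it belongs to a bin $i$ that hides items. Each bid available under its smaller report is available under its true report. Hence $i$ is served at this turn in the truthful execution, with some value $u\ge\tau$. In the other execution, it is served at this turn with value at most $u$, or in a later phase with value less than $\tau$, or never. So $i$ does not gain.
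\end{proof}

For the approximation ratio, we need that a bin with many open items can always bid.

\begin{lemma}\label{lem:bid}
Suppose that at its turn in phase $\tau$, bin $i$ has a feasible set $S$ of small open items with $v_i(S)\ge24\kappa\tau$. Then $i$ has a flexible bid.
\end{lemma}
\begin{proof}
In each class, cut $S$ into consecutive chunks of $N$ items, starting with the smallest sizes. Discard the incomplete remainder and the last complete chunk, if any. This removes fewer than $2N$ items per class, of total value at most
\[
2N\sum_{t:\,2^t<\tau/h}2^{t+1}\le\frac{8N\tau}h=16\kappa\tau .
\]
The retained chunks therefore have total value at least $8\kappa\tau$.

Each retained chunk spans a segment, and these segments are disjoint. The cost of such a segment is at most the total size of the next chunk of its class, since that chunk has $N\ge h$ items, none of them smaller. So the total cost is at most $C_i$.

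A chunk of class $t$ has value less than $N2^{t+1}$. By Lemma~\ref{lem:sums}, it supports a value $s\ge h2^{t-1}$, which is at least a $1/(8\kappa)$ fraction of its own value. The supported values thus sum to at least $\tau$. Each is less than $\tau$, being the value of at most $h$ small items. Adding segments until the sum first reaches $\tau$ gives a flexible bid.
\end{proof}

\begin{lemma}\label{lem:ratio}
Algorithm~\ref{alg:main} is an $O(h^2\ell)$-approximation.
\end{lemma}
\begin{proof}
For an item $j$ that becomes frozen, let $\varphi_j$ be the phase in which this happens. We divide the pairs $(i,j)$ of an optimal assignment into three groups.

\emph{Group 1: item $j$ eventually lies in a reserve of class at least $t_{ij}$.} Charge the pair to such a reserve. A reserve of class $t$ with blocks of cardinality $r$ has $Pr$ items and value $s\ge r2^t$. It is charged at most $Pr2^{t+1}\le2Ps$. The group is therefore worth at most $2P\cdot\ALG$.

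\emph{Group 2: the other pairs in which $j$ becomes frozen and $v_{ij}<2\varphi_j$.} A direct bid in phase $\tau$ sells fewer than $2h$ items, each with $\varphi_j=\tau$, and has value at least $\tau$. Hence
\[
\sum_{j\text{ sold}}\varphi_j\le2h\cdot\ALG .
\]
If a reserve freezes its items in phase $\tau$, then at least $P/4$ of them were sold with $\varphi_j\ge\tau$, and it has at most $Ph$ items. So the sum of $\varphi_j$ over the items it freezes is at most $4h$ times the sum over its sold items. Each sold item lies in at most $\ell$ reserves. The group is therefore worth at most $4h(1+4h\ell)\cdot\ALG$.

\emph{Group 3: the remaining pairs.} Let $R_i$ be the set of items that bin $i$ has in this group, and suppose that it is nonempty. Every $j\in R_i$ is unfrozen and open to $i$ throughout all phases $\tau>v_{ij}/2$. In particular, $\{j\}$ is a direct bid in phase $2^{t_{ij}}$, unless $i$ has already been served. So $i$ is served in some phase $\sigma_i$, and $v_{ij}<2\sigma_i$ for all $j\in R_i$.

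In the preceding phase $\tau=2\sigma_i$, bin $i$ had no bid, although all of $R_i$ was unfrozen and open to it. The large items of $R_i$ are worth less than $\tau$ in total. Otherwise, as each is worth less than $\tau$, some of them would form a direct bid. The small items are worth less than $24\kappa\tau$ by Lemma~\ref{lem:bid}. The others are worth less than $\tau/m$ each. Thus
\[
v_i(R_i)\le(24\kappa+2)\tau\le(48\kappa+4)\,u_i(E).
\]

Altogether, $\OPT\le(2P+4h+16h^2\ell+48\kappa+4)\,\ALG=O(h^2\ell)\,\ALG$.
\end{proof}

The proof of the last lemma is given in the Appendix.

\begin{lemma}\label{lem:time}
A bid of maximum value and its reserves can be computed in time polynomial in the input length and $2^\beta$.
\end{lemma}

Lemmas~\ref{lem:select}, \ref{lem:truth}, \ref{lem:ratio} and~\ref{lem:time} together give the main result.

\begin{theorem}\label{thm:main}
For values of precision $\beta$, \gap\ has a deterministic truthful $O(\beta^2\log m)$-approximation that runs in time polynomial in the input length and $2^\beta$. No coalition can make all of its members strictly better off by hiding items.
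\end{theorem}

\subsection{General Constraints}

The knapsack structure was needed only for the running time. Consider the following more general setting, with a public set of $m$ items. Each agent has a finite set of \emph{requests}. A request has a public value and needs a public nonempty set of at most $k$ items. The private type of agent $i$ is a downward-closed family $\mathcal F_i$ of sets of requests, where the requests within each set need disjoint items. The agent may report any downward-closed subfamily, and truthfulness means that this never benefits it. A solution selects one reported set for each agent, using no item twice. An agent's value is the total value of its selected requests.

For $k=1$, this covers multidimensional capacities, conflicts between items, and agents that own several bins. For $k=2$, it covers weighted matching on a known vertex set, with agents that own arbitrary sets of edges \cite{CGL11,CKKM}. The Appendix gives the changes to Algorithm~\ref{alg:main} that prove the following.

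\begin{theorem}\label{thm:general}
In this setting, values of precision $\beta$ admit a deterministic truthful $O(k^2\beta^2\log m)$-approximation, with no bound claimed on the running time.
\end{theorem}

Two questions remain. We do not know whether a deterministic polylogarithmic ratio is possible for arbitrary real values, where all subset sums may be distinct. We also do not know whether the factor $\log m$ can be removed for every fixed precision, as it can for $\beta=1$ in \gap.

\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Fix a bin and a phase $\tau$. Every large or small item has value at least $\tau/\max\{h,m\}$. These values are therefore multiples of a common power of two, of which there are $O((h+m)2^\beta)$ multiples below $2\tau$. The knapsack dynamic program that stores the least size for each total value finds a best direct bid.

For flexible bids, fix a segment, the set $A$ of its small open compatible items, a cardinality $r\le h$ and a value $s$. Form the acyclic graph whose nodes record how many items of $A$ have been scanned, how many have been taken, and their total value. Each arc skips or takes the next item. The paths from $(0,0,0)$ to $(|A|,r,s)$ correspond to the $r$-element subsets of $A$ of value $s$. By flow decomposition, a certificate with this $r$ exists exactly when some unit flow between these nodes puts at most $1/\kappa$ on the arcs that take any one item. This is a linear program of size polynomial in $m$ and $2^\beta$.

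We can thus list all values supported in all segments. A second dynamic program, indexed by the position in the bin's order and the accumulated value, stores the least total cost of disjoint segments. It finds a best flexible bid. Finally, the blocks of a reserve are found by $P$ path searches in the graph above, each avoiding the items of the earlier blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Keep $h$ and $\ell$, and set $P=32kh\ell$, $\kappa=Ph$ and $N=2\kappa h$. Classes, blocks, and the terms large and small now refer to requests. The items of a block, reserve or bid are those needed by its requests. A request is unfrozen if all its items are. It is open if none of its items is sold or lies in a reserve whose class is at least its own.

A direct bid is a reported set of large unfrozen requests. A flexible bid is a collection of disjoint reserves of small open requests whose union is a reported set. As before, the value of a bid must lie in $[\tau,2\tau)$. Run Algorithm~\ref{alg:main} with these bids.

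A direct bid sells fewer than $2kh\le P/4$ items, and the reserves of one bid have disjoint items. So Lemma~\ref{lem:overlap} holds. A block has at most $kh$ items, so the proof of Lemma~\ref{lem:select} applies with $kh$ in place of $h$. The selected requests are feasible by downward closure. A smaller report only removes bids, so Lemma~\ref{lem:truth} is unchanged. Lemma~\ref{lem:sums} concerns only values. In Lemma~\ref{lem:bid}, we cut each class into chunks in any order and build the reserves inside the chunks. Their union is a subset of the reported set $S$, which replaces the cost argument.

In Lemma~\ref{lem:ratio}, put an optimal request into Group 1 or 2 if one of its items satisfies the corresponding condition, and charge it to that item. Different optimal requests use different items. A reserve whose blocks have $r$ requests has at most $kPr$ items, so Group 1 is worth at most $2kP\cdot\ALG$. Group 2 is worth at most $4kh(1+4kh\ell)\cdot\ALG$. A feasible set has at most $m$ requests, so Group 3 is worth at most $(48\kappa+4)\ALG$ as before. The sum is $O(k^2h^2\ell)\,\ALG$.
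\end{proof}

\end{document}
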